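# How Much Remains to Be Learned at a Given Speed of Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

The players of a repeated game follow a known, fully mixed rule that makes no use of the calendar. An observer has missed the earlier play. After any $t$ periods, what he missed changes the log-probability of the next outcome by at most $ct^{-\nu}$. His forecasts therefore weakly merge with the truth, but he may not know which stationary regime he faces. I measure this uncertainty by the least relative entropy, over $n$ periods, that one belief can guarantee against all regimes. For $0<\nu<1/2$, its largest value over rules is asymptotic to
$$\frac{c^2(1-\nu)^2}{8(1-2\nu)}\,n^{1-2\nu}.$$
The upper bound holds in every finite game. It is attained in a four-player game, by rules that depend on $n$. For $\nu=1/2$ and large $c$, the largest value is of order $c^2\log n$, and a single two-player rule has a continuum of ergodic regimes.

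Key words: Repeated Games, Merging, Speed of Learning, $g$-Measures

Journal of Economic Literature classification numbers: C73, D83.

## 1. Introduction

This paper asks how much a player can still have to learn about the long run when his short-run forecasts improve at a given speed.

A belief *merges* with the truth if its predictions about the whole future become accurate. It *weakly merges* if this happens for events a bounded number of periods ahead (Blackwell and Dubins [62], Kalai and Lehrer [93] and [94]). Sandroni [97] set out to relate merging to the rate of weak merging. Under some regularity conditions, he showed that merging forces weak merging faster than $t^{-1/2}$ outside a set of periods of density zero. He also showed that the converse fails. For a single belief and a single truth, the matter is governed by the sum of squared Hellinger errors (Kabanov, Liptser and Shiryaev [77]).

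In Sandroni's examples, a new error is written into each date. The question is harder when behavior responds to past play in the same way at every date. An observer who knows the rule of behavior can then err only because he has not seen the distant past. A permanent disagreement must be kept alive by the play itself, although the influence of the distant past fades.

Rules of this kind are known as $g$-functions, and their stationary laws, which I call *regimes*, as $g$-measures. Work relating them to rates has concentrated on whether the regime is unique. It is unique if the rate at which the past fades is summable (Doeblin and Fortet [37]), square summable (Johansson and Öberg [03]), $o(t^{-1/2})$ (Johansson, Öberg and Pollicott [12]), or at most $ct^{-1/2}$ with $c<2$ (Berger, Conache, Johansson and Öberg [23]). Bramson and Kalikow [93] found a rule with more than one regime. Berger, Hoffman and Sidoravicius [18] found such rules with rate $t^{-\nu}$ for every $\nu<1/2$. Berger et al. [23] left open whether there is one with rate $O(t^{-1/2})$.

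I study the quantitative question. The *loss* of a rule is the least cumulative forecast error, in relative entropy, that one belief can guarantee against all of its regimes. If the loss stays bounded, some belief merges with every regime. The *capacity* of a speed is the largest loss among rules with that speed.

The main result gives the capacity of every speed $r_t=ct^{-\nu}$ with $0<\nu<1/2$, including the constant. Over $n$ periods it is asymptotic to
$$\frac18\sum_{t\le n}\big(tr_t-(t-1)r_{t-1}\big)^2 .$$
Strategies that use the calendar can impose a loss of $\frac18\sum_{t\le n}r_t^2$. Without the calendar, exactly the fraction $(1-\nu)^2$ of this amount survives.

At Sandroni's speed $ct^{-1/2}$, the capacity is at most $(c^2/32+o(1))\log n$. For large $c$, I construct a rule whose loss has this order and which has a continuum of ergodic regimes. In particular, this answers the question of Berger et al. [23]. One belief then has errors $O(t^{-1/2})$ after every history and in every regime, yet no belief merges with more than countably many ergodic regimes.

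The results have three limits. Speeds are uniform over histories, whereas Sandroni's hold almost surely. The rules that attain the exact constant depend on the horizon. At $\nu=1/2$ I obtain the order of the capacity for large $c$, but not its constant, nor the least $c$ that permits several regimes.

The constructions use several familiar devices. The hierarchy of time scales goes back to Bramson and Kalikow [93]. Marking dates with an auxiliary coin is taken from Berger, Hoffman and Sidoravicius [18]. Correcting errors by backtracking in a tree is an idea from interactive coding (Schulman [96]). Superimposed signals that are decoded in succession are due to Cover [72].

## 2. The Model

There are finitely many players, each with finitely many actions. Let $\Sigma$ be the set of action profiles and $a_t\in\Sigma$ the outcome of period $t\in\mathbb Z$. Let $\Im_t$ be the $\sigma$-algebra generated by the outcomes up to period $t$. As in Sandroni [97], no optimality is imposed, so payoffs are omitted.

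Observation begins in period 1. A *prehistory* is a sequence $x=(\dots,a_{-1},a_0)$. A *rule* $g$ assigns to each prehistory a strictly positive distribution $g(\cdot|x)$ on $\Sigma$. After a further finite history $h$, the next outcome has distribution $g(\cdot|xh)$. In the rules that I construct, the players randomize independently, so $h\mapsto g(\cdot|xh)$ is a profile of behavior strategies. The upper bound does not need independence.

A *belief* is a probability measure on the play paths $(a_1,a_2,\dots)$. For any measure $\mu$, let $\mu^n$ be the law of $(a_1,\dots,a_n)$. Relative entropy is written $KL$ and mutual information $I$. Logarithms are natural.

## 3. Main Concepts and Results

**Definition 1.** *A speed is a positive nonincreasing sequence $r=(r_t)_{t\ge1}$ that tends to zero. A rule $g$ has speed $r$ if, for all $t\ge1$ and $a\in\Sigma$,*
$$|\log g(a|x)-\log g(a|y)|\le r_t$$
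*whenever $x$ and $y$ share their last $t$ outcomes.*

Consider an observer who applies the right rule to an arbitrary prehistory. After any $t$ periods, he errs by at most $l\,r_t$ on every event concerning the next $l$ periods. Thus $r$ bounds the rate of weak merging.

**Definition 2.** *A regime of $g$ is a stationary probability measure $\mu$ on $\Sigma^{\mathbb Z}$ under which $a_1$ has conditional distribution $g(\cdot|x)$ given the prehistory $x$.*

A rule that has a speed is continuous, and so has at least one regime. Distinct ergodic regimes give different long-run frequencies to some finite pattern of play.

**Definition 3.** *The loss of $g$ over $n$ periods is*
$$R_n(g)=\inf_{\lambda}\ \sup_{\mu}\ KL(\mu^n\,\|\,\lambda^n),$$
*where $\lambda$ ranges over beliefs and $\mu$ over regimes of $g$.*

By the chain rule, $KL(\mu^n\|\lambda^n)$ is the expected sum of the first $n$ one-step forecast errors. If $R_n(g)$ is bounded, every regime has finite relative entropy with respect to a limit point of nearly optimal beliefs. That belief merges with every regime, by Blackwell and Dubins [62].

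**Definition 4.** *The capacity $K_n(r)$ is the supremum of $R_n(g)$ over rules with speed $r$ in the game with four players and two actions each. The energy of $r$ is*
$$E_n(r)=\frac18\sum_{t=1}^n\big(tr_t-(t-1)r_{t-1}\big)^2,$$
*where the first summand is $r_1^2$.*

For $r_t=ct^{-\nu}$,
$$E_n(r)\sim\frac{c^2(1-\nu)^2}{8(1-2\nu)}\,n^{1-2\nu}\quad\text{if }0<\nu<\tfrac12,\qquad E_n(r)\sim\frac{c^2}{32}\log n\quad\text{if }\nu=\tfrac12 .$$

Example 1 gives the benchmark with which the energy should be compared.

**Example 1.** *A player chooses $\pm1$ independently across periods. In period $t+1$ his mean action is $\theta_t\tanh(r_t/2)$, where the signs $\theta_t$ are unknown. The log-probabilities of any two such strategies differ by at most $r_t$ after $t$ periods. The fair coin is the average of these strategies and has the same loss against each, so it is the best belief. If $\sum r_t^2=\infty$, its loss is asymptotic to $\frac18\sum_{t\le n}r_t^2$.*

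The strategies in Example 1 depend on the date. Proposition 1 shows that the regimes of a rule are limited by the energy instead.

**Proposition 1.** *In any finite game, let $g$ have speed $r$. For all $n,T\ge1$,*
$$R_n(g)\le e^{4r_T}E_n(r)+(T+1)\log|\Sigma| .$$

Proof - In the Appendix.

Since $T$ is arbitrary, the loss is at most $(1+o(1))E_n(r)$ whenever the energy diverges. Proposition 2 gives a single rule that reaches this order at all large horizons.

**Proposition 2.** *Let $r_t=ct^{-\nu}$, where either $0<\nu<1/2$ and $c>0$, or $\nu=1/2$ and $c\ge20000$. With two players and two actions each, there is a rule $g$ with speed $r$ that has a continuum of ergodic regimes and satisfies*
$$\liminf_{n\to\infty}R_n(g)/E_n(r)\ge\kappa_\nu,$$
*where $\kappa_\nu>0$ depends only on $\nu$.*

Proof - In the Appendix.

The main result is that, for $\nu<1/2$, nothing is lost in Proposition 1.

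**Proposition 3.** *Let $r_t=ct^{-\nu}$ with $c>0$ and $0<\nu<1/2$. Then*
$$\lim_{n\to\infty}\frac{K_n(r)}{n^{1-2\nu}}=\frac{c^2(1-\nu)^2}{8(1-2\nu)} .$$

Proof - In the Appendix.

By Proposition 1, no larger finite game gives a larger limit. At the critical speed the results are as follows.

**Corollary 1.** *Let $r_t=ct^{-1/2}$. For every $c$, $\limsup_n K_n(r)/\log n\le c^2/32$. For $c\ge20000$, $\liminf_n K_n(r)/\log n\ge\kappa_{1/2}\,c^2/32$.*

This follows from Propositions 1 and 2, with players 3 and 4 tossing fair coins. In contrast, the uniqueness theorems cited in the Introduction give $K_n(r)=0$ when $\nu>1/2$, and when $\nu=1/2$ and $c<2$.

**Corollary 2.** *Take the rule of Proposition 2 with $\nu=1/2$. There is a belief that, in every regime and after every history of length $t\ge1$, errs by at most $lc/\sqrt t$ on events concerning the next $l$ periods. Yet every belief fails to merge with all but countably many of the continuum of ergodic regimes.*

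Proof - For the first claim, apply $g$ to a fixed prehistory. A regime's conditional forecast is an average of forecasts from other prehistories, so the bound after Definition 1 applies.

Distinct ergodic regimes are carried by disjoint sets of play paths. A belief gives positive probability to at most countably many of these sets. For any other ergodic regime, its set keeps believed probability zero and true probability one after every history on which the belief can be updated. q.e.d.

## Appendix

Besides the Azuma–Hoeffding inequality, I use the following standard facts.

**(F1)** For any family $\mathcal P$ of distributions on a finite set, $\inf_\lambda\sup_{P\in\mathcal P}KL(P\|\lambda)$ equals the supremum, over finitely supported priors on $\mathcal P$, of the mutual information between the distribution drawn and a sample from it (Kemperman [74]).

**(F2)** (Fano) If $\Theta$ is uniform on $M$ values and can be guessed from $Y$ with error probability $p$, then $I(\Theta;Y)\ge(1-p)\log M-\log2$.

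**(F3)** (Gilbert–Varshamov) There are at least $e^{n/8}$ vectors in $\{\pm1\}^n$ that differ pairwise in at least $n/4$ places. I call them *codewords*.

**(F4)** (Bernstein) A sum of independent centered variables, each bounded by $b$ and with total variance at most $V$, is at least $y>0$ with probability at most $\exp(-y^2/(2V+2by/3))$.

**(F5)** Let $g$ be continuous. If $g^K\to g$ uniformly, weak limit points of regimes of $g^K$ are regimes of $g$. So are limit points of time averages of the law of a process that follows $g$ from some date on. Both statements follow by passing to the limit in the defining identity. Almost every ergodic component of a regime is a regime (see Walters [75]).

### The upper bound

**Proof of Proposition 1** - Draw a regime $\Theta$ from a finitely supported prior, and let $\mu$ be the resulting mixture, which is again a regime. Given the prehistory $x$, the future is independent of $\Theta$. Let $\Pi_t$ denote conditional expectation under $\mu$ given the last $t$ outcomes of $x$, and put $p_t=\Pi_t\,g(\cdot|x)$. By the chain rule and stationarity,
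$$I(\Theta;a_1,\dots,a_n)\le I(x;a_1,\dots,a_n)=\sum_{t=0}^{n-1}k_t,\qquad k_t=E\,KL\big(g(\cdot|x)\,\|\,p_t\big).$$
Each $k_t$ is at most $\log|\Sigma|$. By (F1), it suffices to show that $\sum_{t=T+1}^nk_t\le e^{4r_T}E_n(r)$.

*Step 1: reduction to variances.* For random vectors indexed by $\Sigma$, define
$$\langle U,V\rangle=E\sum_ap_T(a)U_aV_a .$$
For $t\ge T$, $\Pi_t$ is an orthogonal projection. A vector whose coordinates are bounded by $b$ has norm at most $b$. Put $G_a=\log g(a|x)$ and $u_t=\|G-\Pi_tG\|^2$.

Let $t\ge T$, and write $\mathrm{Var}_t$ for the conditional variance that corresponds to $\Pi_t$. The ratio $g(a|x)/p_t(a)$ lies in $[e^{-r_t},e^{r_t}]$. On that interval, $y\log y-y+1\le e^{r_t}(y-1)^2/2$. Also $\mathrm{Var}_t\,g(a|x)\le e^{2r_t}p_t(a)^2\,\mathrm{Var}_t\,G_a$ and $p_t\le e^{r_T}p_T$. Hence
$$k_t\le\frac{e^{r_t}}2\,E\sum_a\frac{\mathrm{Var}_t\,g(a|x)}{p_t(a)}\le\frac{e^{4r_T}}2\,u_t. \tag{1}$$

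*Step 2: nested intervals.* Given the last $t$ outcomes, the possible values of $G_a$ lie in a closed interval of length $r_t$. These sets of values shrink as $t$ grows, and $r$ is nonincreasing. So the intervals can be chosen inductively to be nested. Let $C_t$ be the vector of their midpoints, and put
$$Y_t=G-C_t,\qquad e_t=\|\Pi_tY_t\|,\qquad\delta_t=(r_t-r_{t+1})/2 .$$
Then $\|Y_t\|\le r_t/2$, $\|C_{t+1}-C_t\|\le\delta_t$, and $u_t=\|Y_t\|^2-e_t^2$ for $t\ge T$. Since $C_{t+1}-C_t$ is a function of the last $t+1$ outcomes,
$$\|Y_t\|^2\le\|Y_{t+1}\|^2+2\delta_te_{t+1}+\delta_t^2 .$$
Therefore, for $T<s\le n$,
$$u_s\le\frac{r_n^2}4+\sum_{t=s}^{n-1}(2\delta_te_{t+1}+\delta_t^2)-e_s^2 .$$
Sum over $s$. Each index $t$ occurs at most $t$ times, and $2t\delta_te_{t+1}-e_{t+1}^2\le t^2\delta_t^2$. Thus
$$\sum_{s=T+1}^nu_s\le\frac{nr_n^2}4+\sum_{t=1}^{n-1}t(t+1)\delta_t^2=2E_n(r).$$
The equality comes from summing the identity
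$$\big((t+1)r_{t+1}-tr_t\big)^2=t(t+1)(r_t-r_{t+1})^2+(t+1)r_{t+1}^2-tr_t^2 .$$
Together with (1), this proves the claim. q.e.d.

### A rule that remembers an infinite word

The rule for Proposition 2 has one level for each time scale. Level $k$ holds a word of at most $k$ letters. It obtains this word from the word of level $k-1$ by moving at most two steps toward the word of level $k+1$. Only that short move has to be signaled.

Players 1 and 2 choose $X_t,\xi_t\in\{\pm1\}$. Player 2 tosses a fair coin. For $k\ge1$, put
$$b=\frac{c(1-4^{-\nu})}{4\cdot1400^\nu},\qquad n_k=4^{k+k_0},\qquad\beta_k=b\,n_k^{-\nu},\qquad P_k=n_k\beta_k^2 .$$
Choose $k_0$ so large that $\sum_k\beta_k\le1/2$ and $P_k\ge4096$ for all $k$. When $\nu=1/2$, the second condition follows from $c\ge20000$.

*Words.* Let $A_k=\lfloor e^{P_k/512}\rfloor$. This sequence is nondecreasing, and $\log A_k\ge P_k/1024$. A *word* is a sequence whose $j$-th letter lies in $\{1,\dots,A_j\}$. Finite words form a tree, with graph distance $d$. Let $\mathcal T_k$ be the subtree of words of length at most $k$, and let $w|k$ be the truncation of $w$ to at most $k$ letters.

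A ball of radius 2 in $\mathcal T_k$ has at most $3A_k^2\le e^{n_k/8}$ elements. For each center, use (F3) to assign distinct codewords of length $n_k$ to the elements of its ball.

*Starts.* Let $\ell_k=\log_2(4n_k)$, so that $\ell_k\le n_k$. Period $s$ is a *$k$-start* if the $\ell_k$ coins that follow period $s-3n_k$ are $(-1,1,\dots,1)$. This has probability $1/(4n_k)$. The start is *clean* if there is no $k$-start in $(s,s+n_k)$. Whether $s$ is a clean $k$-start is $\Im_{s-n_k}$-measurable.

*Reading.* Define $Z_k(t)\in\mathcal T_k$ recursively, with $Z_0(t)$ the empty word. Let $S$ be the first clean $k$-start in $(t-97n_k,\,t-n_k]$. If there is none, put $Z_k(t)=Z_{k-1}(t-100n_k)$. Otherwise $Z_k(t)$ is the element of the ball around $Z_{k-1}(S-100n_k)$ whose codeword $\gamma$ maximizes
$$\sum_{i=1}^{n_k}\gamma_i\,X_{S+i}\,\xi_{S+i-k}. \tag{2}$$
Here and below, ties are broken in a fixed order. By induction, $Z_k(t)$ is a function of the outcomes in $(t-300n_k,t]$.

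*Signaling.* At a $k$-start $s$, the *origin* is $Z_{k-1}(s-100n_k)$ and the *target* is $Z_{k+1}(s-100n_k)|k$. The *message* is the word reached by moving two steps from the origin toward the target, stopping at the target if it is closer.

If $s$ is the latest $k$-start before $t$ and $t\le s+n_k$, let $U_k(t)$ be coordinate $t-s$ of the message's codeword. Otherwise let $U_k(t)=0$. Player 1's mean action in period $t$ is
$$m(t)=\sum_{k\ge1}\beta_k\,U_k(t)\,\xi_{t-k}.$$
This defines a rule $g$. The variable $U_k(t)$ is $\Im_{t-n_k}$-measurable and depends only on the $1400n_k$ outcomes before $t$.

For an infinite word $\theta$, let $g^{\theta,K}$ be the rule obtained by deleting the terms $k>K$ and making $\theta|K$ the target at every $K$-start. It has finite memory, and $g^{\theta,K}\to g$ uniformly as $K\to\infty$.

**Lemma A.1** *The rule $g$ has speed $ct^{-\nu}$.*

Proof - If two prehistories share their last $t$ outcomes, their means differ by at most
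$$2\sum_{k:\,1400n_k>t}\beta_k\le\frac{2b\,(1400/t)^\nu}{1-4^{-\nu}}=\frac c2\,t^{-\nu}.$$
The means lie in $[-1/2,1/2]$, so the log-probabilities differ by at most twice this amount. q.e.d.

**Lemma A.2** *Consider a regime of $g^{\theta,K}$, and let $k\le K$. Given $\Im_{s-n_k}$, on the event that $s$ is a clean $k$-start, the probability that (2) with $S=s$ misreads the message is at most $3e^{-16}$.*

Proof - Write $n=n_k$. The conditioning fixes the ball and the true codeword $\gamma$. Let $\gamma'$ be another codeword and $\zeta=(\gamma-\gamma')/2$. Then
$$\sum_i\zeta_iX_{s+i}\xi_{s+i-k}=\beta_k\sum_i\zeta_i\gamma_i+\tfrac32V_0+\sum_{j\le K,\,j\ne k}\beta_jV_j,$$
where
$$V_0=\tfrac23\sum_i\zeta_i\big(X_{s+i}-m(s+i)\big)\xi_{s+i-k},\qquad V_j=\sum_i\zeta_iU_j(s+i)\,\xi_{s+i-j}\,\xi_{s+i-k}.$$
The first term on the right is at least $\beta_kn/4$.

Each $V_j$ is a sum of $n$ martingale differences bounded by 1. This is clear for $V_0$. For $j\ge1$, let $l=\min(j,k)$. Since $n_j>j$ and $n_k>k$, the $i$-th term is the fair coin $\xi_{s+i-l}$ times an $\Im_{s+i-l-1}$-measurable factor. Hence, conditionally, $Ee^{yV_j}\le e^{y^2n/2}$ for every real $y$.

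The weights on the $V_j$ sum to at most 2. By convexity, their weighted sum has moment generating function at most $e^{2y^2n}$. It is therefore at most $-\beta_kn/4$ with probability at most $e^{-P_k/128}$. Summing over $\gamma'$ gives $3A_k^2e^{-P_k/128}\le3e^{-P_k/256}\le3e^{-16}$. q.e.d.

**Lemma A.3** *For every infinite word $\theta$, there is a regime $\mu_\theta$ of $g$ under which $D_k(t)=d(Z_k(t),\theta|k)$ satisfies $E\,16^{D_k(t)}\le4$ for all $k$.*

Proof - Fix a regime of $g^{\theta,K}$, and let $M=\max_{0\le k\le K}E\,16^{D_k(t)}$, which is finite. Fix $1\le k\le K$ and put
$$H(s)=\max\{0,\ D_{k-1}(s-100n_k)-1,\ D_{k+1}(s-100n_k)-1\},$$
omitting the last entry if $k=K$. Then $E\,16^{H(s)}\le1+M/8$.

The message at a $k$-start $s$ is within $H(s)$ of $\theta|k$. To see this, note that along a path in a tree, the distance to a fixed vertex first falls at unit rate and then rises. So the distance from the message to $\theta|k$ is at most
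$$\max\{d(\text{origin},\theta|k)-2,\ d(\text{target},\theta|k)\}.$$
The origin is within $D_{k-1}+1$ of $\theta|k$. For $k=K$, the target is $\theta|k$. For $k<K$, the target is within $\max\{0,D_{k+1}-1\}$ of $\theta|k$. This is because $\theta|(k+1)$ is a leaf of $\mathcal T_{k+1}$ attached to $\theta|k$, and truncation does not increase distances.

A misread word is within 4 of the message. Summing over $s\in(t-97n_k,t-n_k]$,
$$16^{D_k(t)}\le\sum_s16^{H(s)}\Big(\mathbf 1\{S=s\}+16^4\,\mathbf 1\{s\text{ is a clean start and is misread}\}\Big)+16^{1+D_{k-1}(t-100n_k)}\,\mathbf 1\{\text{no }S\}. \tag{3}$$
The exponents in (3) are $\Im_{t-100n_k}$-measurable. The starts involved, and $S$, depend only on later coins. By Lemma A.2, the conditional expected number of misread clean starts is at most $24\cdot3e^{-16}\le16^{-4}$.

To bound the probability that there is no $S$, split the $96n_k$ candidate dates into 32 groups of $3n_k$. A group contains a clean start if its first $2n_k$ dates contain exactly one start and that start is among the first $n_k$. Two occurrences of the pattern cannot overlap, so this event has probability at least $\frac14(1-\frac12)=\frac18$. These events use disjoint sets of coins. So there is no $S$ with probability at most $(7/8)^{32}<1/64$.

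Taking expectations in (3) and maximizing over $k$ gives $M\le2(1+M/8)+M/4$. Hence $M\le4$. Each $D_k(t)$ depends on finitely many outcomes, so the lemma follows from (F5) as $K\to\infty$. q.e.d.

**Proof of Proposition 2** - The speed is given by Lemma A.1. By Lemma A.3 and the Borel–Cantelli lemma, $\mu_\theta$-almost surely $D_k(0)<k/2$ for all large $k$. So $Z_k(0)$ converges to $\theta$ letter by letter. By (F5), some ergodic regime has the same property. Distinct words $\theta$ give distinct ergodic regimes, and there is a continuum of words.

Given a large $n$, take the largest $k$ with $300n_k\le n$. Draw a word of length $k$ uniformly, extend it in a fixed way to an infinite word $\theta$, and generate play by $\mu_\theta$. Then $Z_k(n)$ is a function of $(a_1,\dots,a_n)$, and it equals $\theta|k$ with probability at least $3/4$. By (F1) and (F2),
$$R_n(g)\ge\frac3{4096}\sum_{j\le k}P_j-\log2 .$$
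If $\nu<1/2$, the sum is at least $b^2(n/1200)^{1-2\nu}$. If $\nu=1/2$, it is $b^2(\log_4n-O(1))$. Since $b/c$ depends only on $\nu$, the claim follows. q.e.d.

### The exact constant

From now on $\nu<1/2$. The rule just constructed remembers forever, but it uses the permitted speed inefficiently. I give it a small share of that speed. Player 4 receives almost all the rest and repeats the stored information efficiently. Player 3 reminds him of it from time to time.

**Lemma A.4** *Fix a rule $g^0$ constructed as above, and constants $A,\delta>0$. There is $\Lambda\ge1$ with the following property for all large $n$. For every set $\mathcal Z$ with $\log|\mathcal Z|\le An^{1-2\nu}$, there are a $\mathcal Z$-valued function $\Psi(t)$ of the outcomes in $(t-\Lambda n,t]$ and regimes $\mu_z$ of $g^0$, $z\in\mathcal Z$, such that $\mu_z(\Psi(t)\ne z)\le\delta$.*

Proof - Take the least $k$ with $P_k\ge1024An^{1-2\nu}$, so that $n_k=O(n)$. Identify $\mathcal Z$ with a subset of $\{1,\dots,A_k\}$. Choose $i$ with $4\cdot16^{-i}\le\delta$. Let $\Psi(t)$ be the $k$-th letter of $Z_{k+i}(t)$ if that letter exists and lies in $\mathcal Z$, and a fixed element of $\mathcal Z$ otherwise.

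Let $\mu_z=\mu_\theta$ for some $\theta$ whose $k$-th letter is $z$. Then $\Psi(t)\ne z$ implies $D_{k+i}(t)>i$, and Lemma A.3 applies. q.e.d.

The next lemma describes the signal that player 4 sends.

**Lemma A.5** *Let $0=t_0<t_1<\dots<t_J$ and $\rho_1>\dots>\rho_J>\rho_{J+1}=0$. Suppose that the slopes*
$$\varphi_j=\frac{t_j\rho_j-t_{j-1}\rho_{j-1}}{t_j-t_{j-1}},\qquad\varphi_1=\rho_1,$$
*satisfy $\varphi_1>\dots>\varphi_J>\varphi_{J+1}=0$. Put $h_j=\rho_j-\varphi_{j+1}$ and $\alpha_j=(\rho_j-\varphi_j)/h_j\in[0,1)$. Let $\chi_1,\dots,\chi_J$ be independent signs with means $\alpha_1,\dots,\alpha_J$, and define*
$$F=\sum_{j=1}^J(\rho_j-\rho_{j+1})\,\chi_1\cdots\chi_j,\qquad f_j=h_j\,\chi_1\cdots\chi_{j-1}(\chi_j-\alpha_j).$$
*Then $E[Ff_j]=Ef_j^2=:s_j>0$, and*
$$\sum_jt_js_j=\sum_j\varphi_j^2\,(t_j-t_{j-1}).$$

Proof - We have $\alpha_1=0$, $h_J=\rho_J$, and $h_j=\rho_j-\rho_{j+1}+\alpha_{j+1}h_{j+1}$ for $j<J$. So $F=\sum_jf_j$. The $f_j$ are martingale differences, which gives $E[Ff_j]=Ef_j^2$. Moreover,
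$$s_j=h_j^2(1-\alpha_j^2)=2\rho_j(\varphi_j-\varphi_{j+1})-(\varphi_j^2-\varphi_{j+1}^2).$$
Multiply by $t_j$ and sum by parts. The first term gives $2\sum_j\varphi_j^2(t_j-t_{j-1})$, and the second subtracts half of that. q.e.d.

**Proof of Proposition 3** - Proposition 1 gives the upper bound. For the lower bound, fix $\varepsilon\in(0,1/10)$ and an integer $J$, and write $r(t)=ct^{-\nu}$. Throughout, $n$ is large, and constants may depend on $c,\nu,\varepsilon$ and $J$.

*Step 1: parameters.* Put $t_j=\lfloor jn/J\rfloor$ and $\rho_j=(1-3\varepsilon)r(t_j)/2$. Lemma A.5 applies, because $t^{1-\nu}$ is increasing and strictly concave. Each $s_j$ is of exact order $n^{-2\nu}$, and each $h_j$ tends to zero.

Let $g^0$ be the rule of Proposition 2 with speed $\varepsilon r$. Take $\Lambda$ from Lemma A.4 with $A=Jc^2$ and $\delta=\varepsilon^2$. Put
$$\tau=\lfloor\varepsilon t_1/2\rfloor,\qquad N_j=t_j-2\tau\ge(1-\varepsilon)t_j,\qquad\beta=\frac\varepsilon4\,r\big((\Lambda+1)n\big).$$
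Since $\tau\beta^2$ is of exact order $n^{1-2\nu}$, there is an integer $Q$, independent of $n$, with $An^{1-2\nu}/Q\le\tau\beta^2/64$.

Let $B_j$ be a set with
$$|B_j|=\Big\lfloor\exp\Big((1-3\varepsilon)\frac{N_js_j}{2Q}\Big)\Big\rfloor,$$
and let $B=B_1\times\dots\times B_J$ and $\mathcal Z=B^Q$. The information to be stored is $z=(z^1,\dots,z^Q)\in\mathcal Z$. Since $s_j\le\rho_j^2$, we have $\log|\mathcal Z|\le An^{1-2\nu}$. So Lemma A.4 provides $\Psi=(\Psi^1,\dots,\Psi^Q)$ and regimes $\mu_z$. Also $\log|B|\le\tau\beta^2/64$, so by (F3) the elements of $B$ can be given distinct codewords of length $\tau$.

*Step 2: a table.* Let $\ell=\lceil3\log_2n\rceil$, $v_t=(\xi_{t-\ell},\dots,\xi_{t-1})$ and $\pi=\varepsilon^2/(Q\tau)$. For each $v\in\{\pm1\}^\ell$, draw the following, all independently:

- a label $\iota(v)$, uniform on $\{1,\dots,Q\}$;
- a flag $\omega(v)$, equal to each of $1,\dots,Q$ with probability $\pi$, and to 0 otherwise;
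- for each $j$ and each $(y_1,\dots,y_j)\in B_1\times\dots\times B_j$, a sign $\chi(v;y_1,\dots,y_j)$ with mean $\alpha_j$.

Define $F(v;y)$ and $f_j(v;y_1,\dots,y_j)$ as in Lemma A.5, with $\chi_i=\chi(v;y_1,\dots,y_i)$. Each realization of the table defines a rule, as follows.

*Step 3: the rule.* Players 1 and 2 follow $g^0$ and ignore the others. Players 3 and 4 choose $W_t,Y_t\in\{\pm1\}$.

Period $s$ is a *$q$-call* if $\omega(v_s)=q\ge1$. Suppose that the latest call before $t$ is a $q$-call $s$, and that $t\le s+\tau$. Then the mean of $W_t$ is $\beta$ times coordinate $t-s$ of the codeword of $\Psi^q(s)$. Otherwise the mean is zero. The *reading* of a call $s$ is the element of $B$ whose codeword has the largest inner product with $(W_{s+1},\dots,W_{s+\tau})$.

For each $q$, define estimates $\hat z^q_1(t),\dots,\hat z^q_J(t)$ in succession. If there is a $q$-call in $[t-\tau-N_j,\,t-\tau]$, then $\hat z_j^q(t)$ is component $j$ of the reading of the latest such call. Otherwise it is the $y\in B_j$ that maximizes the score
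$$\sum_{u\in(t-N_j,\,t]}\mathbf 1\{\iota(v_u)=q\}\;Y_u\;f_j\big(v_u;\hat z^q_1(t),\dots,\hat z^q_{j-1}(t),y\big). \tag{4}$$
Since $\ell<\tau$, $\hat z_j^q(t)$ is a function of the outcomes in $(t-t_j,t]$. The mean of $Y_{t+1}$ is $F(v_{t+1};\hat z^q(t))$, where $q=\iota(v_{t+1})$.

*Step 4: the speed.* Take two prehistories that share their last $t$ outcomes. Players 1 and 2 contribute at most $\varepsilon r(t)$ to the difference in log-probabilities. Player 3 contributes nothing if $t\ge(\Lambda+1)n$, and at most $4\beta\le\varepsilon r(t)$ otherwise.

Player 4 contributes nothing if $t\ge n$. If $t_{j-1}\le t<t_j$, the first $j-1$ terms in the definition of $F$ agree, so his means differ by at most $2\rho_j$. His contribution is then at most $2\rho_j/(1-\rho_1)\le(1-2\varepsilon)r(t)$. Thus every table gives a rule with speed $r$.

*Step 5: the estimates are usually correct.* Fix $z$ and $q$. Draw the path of players 1 and 2 from $\mu_z$, independently of the table. Let players 3 and 4 play $+1$ up to period 0 and follow the rule afterwards, using independent uniform variables to randomize. Let $Y_u^*$ be the action that player 4's uniform variable for period $u$ would produce if his mean were $F(v_u;z^{\iota(v_u)})$. An *ideal score* is (4) with $Y_u^*$ in place of $Y_u$, and with the true $z_1^q,\dots,z_{j-1}^q$ in place of their estimates.

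Let $H=\lceil1/(\varepsilon\pi)\rceil$, which is $O(n)$, and let $t>H+n$. Consider three events.

(a) There is a $q$-call in $(t-\tau-H,\,t-\tau]$.

(b) Every such call has reading $z^q$.

(c) At every date in $(t-H,t]$ and for every $j$, the ideal score has the unique maximizer $z_j^q$.

Together they imply $\hat z^q(t)=z^q$. Indeed, let $s$ be the last call in (a), and argue by induction on $t'\in[s+\tau,t]$ and then on $j$. If $t'\le s+\tau+N_j$, then $\hat z_j^q(t')$ comes from the reading of $s$ and is correct by (b). Otherwise the window in (4) lies after $s+\tau$. By the induction hypothesis, $Y_u=Y_u^*$ on its periods with label $q$. So the score is ideal, and (c) applies.

It remains to bound the probabilities of failure. For $u\ne u'$, the probability that $v_u=v_{u'}$ is $2^{-\ell}\le n^{-3}$, even if the two strings overlap. So, with probability $1-o(1)$, the strings $v_u$ for $u\in(t-H-n,t]$ are distinct. Given such a path of players 1 and 2, the table entries used in these periods are independent and identically distributed.

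Event (a) then fails with probability $(1-\pi)^H\le\varepsilon$.

For (b), consider a $q$-call $s$ with $\Psi(s)=z$ and no other call in $(s,s+\tau)$. By Hoeffding's inequality, it is misread with probability at most $|B|e^{-\tau\beta^2/32}=o(1)$. Counting the calls that violate one of the two conditions or are misread, (b) fails with probability at most
$$H\pi\big(\delta+Q\pi\tau+o(1)\big)+o(1)=2\varepsilon+o(1).$$

For (c), put $V=N_js_j/Q$, which is of exact order $n^{1-2\nu}$. An ideal score is a sum of $N_j$ independent terms, each bounded by $2h_j=o(1)$ and with second moment $s_j/Q$. For $y=z_j^q$ its mean is $V$, by Lemma A.5. For any other $y$ its mean is zero, because the sign $\chi(v_u;z_1^q,\dots,z_{j-1}^q,y)$ is independent of the other factors when the label is $q$.

By (F4), the true score is at most $(1-\varepsilon)V$ with probability at most $e^{-(\varepsilon^2-o(1))V/2}$. Some other score is at least $(1-\varepsilon)V$ with probability at most
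$$|B_j|\,e^{-((1-\varepsilon)^2-o(1))V/2}\le e^{-(\varepsilon-o(1))V/2}.$$
Only $O(n)$ pairs of a date and an index $j$ are involved, so (c) fails with probability $o(1)$.

Hence, for large $n$, the probability that $\hat z^q(t)\ne z^q$ is at most $4\varepsilon$, uniformly in $z$, $q$ and $t>H+n$.

*Step 6: conclusion.* For the given $n$, there are finitely many tables and values of $z$. Take time averages of the corresponding laws along a common convergent subsequence. By (F5), this gives a regime for each table and each $z$. The error event depends on finitely many outcomes, so the bound of Step 5, which averages over tables, passes to the limit. Fix a table for which the error probability, averaged over $z$ and $q$, is at most $4\varepsilon$. Let $g$ be its rule.

Draw $z$ uniformly and generate play by its regime. The $z^q$ are independent, and $\hat z^q(n)$ is a function of $(a_1,\dots,a_n)$. By (F1) and (F2),
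$$R_n(g)\ge\sum_qI(z^q;a_1,\dots,a_n)\ge(1-4\varepsilon)\,Q\log|B|-Q\log2\ge\frac{(1-4\varepsilon)^2}2\sum_jt_js_j-O(1).$$
By Lemma A.5,
$$\liminf_{n\to\infty}\frac{K_n(r)}{n^{1-2\nu}}\ge(1-4\varepsilon)^4\,\frac{c^2}8\;J\sum_{j=1}^J\Big[\Big(\frac jJ\Big)^{1-\nu}-\Big(\frac{j-1}J\Big)^{1-\nu}\Big]^2 .$$
The factor $J\sum_j[\cdots]^2$ is the squared $L^2$ norm of the function obtained by averaging $(1-\nu)u^{-\nu}$ over $J$ equal subintervals of $[0,1]$. As $J\to\infty$, it tends to
$$\int_0^1(1-\nu)^2u^{-2\nu}\,du=\frac{(1-\nu)^2}{1-2\nu}.$$
Letting $\varepsilon\to0$ completes the proof. q.e.d.
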